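\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times,fullpage,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rogp}{R_{\mathrm{OGP}}}
\newcommand{\Rloc}{R_{\mathrm{loc}}}

\begin{document}

\title{Group testing and local search:\\ where exactly is the overlap gap?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-adaptive Bernoulli group testing, the $k$ defective items in a population of size $p$ can be approximately recovered by finding $k$ items that leave few positive tests unexplained. Iliopoulos and Zadik gave first moment evidence that this optimization problem never has the Overlap Gap Property (OGP). Lovig and Zadik later proved that it does, if $k$ is a small enough power of $p$ and at most $1.4749\log_2\binom pk$ tests are used. We locate the phase transition exactly.
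\begin{enumerate}
\item We find the limit of the minimum number of unexplained tests at every overlap with the defective set, for every growing $k=o(p)$ and every value of the design parameter.
\item We prove that the OGP has a sharp threshold at an explicit rate, which is $0.6780\ldots$ for the standard design. Below it, the conditional no-OGP theorem of Iliopoulos and Zadik holds unconditionally, even for gaps of large constant width. Above it, the OGP holds at every sparsity, and reversible local chains are slow at every temperature.
\item For the standard design, bad local minima have a different sharp threshold, at rate $0.5335\ldots$. This is also the threshold for low-temperature Glauber dynamics from a worst-case start. Between the two rates the dynamics can be trapped although there is no OGP.
\end{enumerate}
\end{abstract}

\section{Introduction}

Group testing, which goes back to Dorfman~\cite{Dorfman}, asks us to identify a set $\sigma^*$ of $k$ defective items among $p$ by testing pools of items. A pool tests positive exactly when it meets $\sigma^*$. The survey~\cite{survey} describes the many variants and applications. We consider the sublinear regime $k=o(p)$ and the \emph{Bernoulli design}, in which each item joins each of $n$ tests independently with probability about $\nu/k$. The goal is \emph{approximate recovery}, that is, to output $k$ items almost all of which are defective. Efficiency is measured by the rate $R=\log_2\binom pk/n$.

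For the standard choice $\nu=\ln 2$, exhaustive search succeeds at every rate $R<1$, and no higher rate is possible~\cite{SC16,survey}. The best known efficient algorithm needs $R<\ln 2$~\cite{SC18}. To understand this gap, Iliopoulos and Zadik~\cite{IZ} studied the landscape of the search problem. Discard the items that appear in a negative test. For a set $\sigma$ of $k$ remaining items, let $H(\sigma)$ count the positive tests that $\sigma$ misses, and let $\phi(\ell)$ be the minimum of $H(\sigma)$ subject to $|\sigma\cap\sigma^*|=\ell$. The \emph{Overlap Gap Property} (OGP) of Gamarnik and Zadik~\cite{GZreg,GZclique} holds when $\phi$ rises before it falls to $\phi(k)=0$, so that local search has a barrier to cross.

The main theorem of~\cite{IZ} says that a first moment proxy for $\phi$ is decreasing for all $1/2<R<1$. Assuming that $\phi$ lies within $O(\ln k)$ of this proxy, it is deduced there that no OGP of growing width exists. The same paper gives a sufficient condition for the absence of bad local minima.

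Later work pointed the other way. Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik~\cite{CGHWZ} proved low-degree lower bounds for an associated detection problem. Closest to our paper, Lovig and Zadik~\cite{LZ} showed that the concentration assumed in~\cite{IZ} is false, because rare fluctuations in the degrees of the defective items inflate the first moment. For $\nu=\ln2$ and $k$ a sufficiently small power of $p$, they found the limit of $\phi(0)/n$. In that regime they proved that the OGP holds when $1/R\le 1.4749$, a numerically computed constant, and deduced that low-temperature local chains are slow.

To our knowledge, the presence of the OGP was open for larger $k$. Its absence was known only at rates slightly above $1/2$, where it follows from the analysis of local minima in~\cite{IZ}. This leaves the following question.

\medskip
\emph{At which rates does Bernoulli group testing have the OGP, and is the OGP the only obstacle to local search?}
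\medskip

We answer both parts. The results are described in Section~\ref{contrib} and stated formally in Appendix~\ref{formal}.

\section{Contributions}\label{contrib}

\subsection{The threshold for the Overlap Gap Property}

We show that $\phi(\ell)/(k\ln\frac pk)$ is uniformly close to $F(\ell/k)$, for an explicit curve $F$ (Theorem~\ref{thm:limit}). The curve is decreasing below an explicit rate $\Rogp(\nu)$ and is not monotone above it (Proposition~\ref{prop:shape}).

Such a limit can only exclude gaps of width $\Omega(k)$, whereas~\cite{IZ} concerns all growing widths. We therefore also prove that the slope of $F$ bounds the increments of $\phi$ over a \emph{constant} number of steps (Theorem~\ref{thm:incr}). Together these facts give our main result, Theorem~\ref{thm:OGP}.

\begin{theorem}[Informal Statement]
Fix $\nu>0$. If $R<\Rogp(\nu)$ and $k\le p^{1-\Omega(1)}$, then $\phi(\ell+W)<\phi(\ell)$ for a constant $W$ and all $\ell\le(1-\epsilon)k$, so there is no OGP. If $R>\Rogp(\nu)$, then for every $k=o(p)$ there is an OGP of width $\Theta(k)$ and height $\Theta(n)$, and reversible local chains are slow at every temperature.
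\end{theorem}

For the standard design $\Rogp\approx0.6780\approx 1/1.4749$. Thus the constant found in~\cite{LZ} for very sparse instances is the true threshold, and it does not depend on the sparsity. The first half of the theorem is the conclusion of~\cite{IZ}, under the same assumption on $k$ and with no conjecture. The second half shows that this conclusion holds at no higher rate.

\subsection{The threshold for bad local minima}

Absence of the OGP is often read as evidence that local search works. Theorem~\ref{thm:local} shows that here the two transitions are far apart.

\begin{theorem}[Informal Statement]
Let $\nu=\ln2$. There is an explicit rate $\Rloc\approx0.5335$ with the following property. If $R<\Rloc$, greedy local search and low-temperature Glauber dynamics reach overlap $(1-\epsilon)k$ in polynomial time from every start. If $R>\Rloc$, there are local minima of arbitrarily small relative overlap, surrounded by barriers of height $\Theta(n)$.
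\end{theorem}

The positive half goes only slightly beyond the sufficient condition of~\cite{IZ}, which gives about $0.532$ for this design and sets of size $k$. The negative half extends the low-temperature lower bound of~\cite{LZ} from $R>0.678$ to its optimal range, and to all sparsities.

\begin{remark}
Our lower bounds for Markov chains concern worst-case starting states. We do not determine what happens from a uniformly random start when $R>\Rloc$.
\end{remark}

\subsection{Techniques}

Following the diagnosis of~\cite{LZ}, we condition on the defective items, in our case on their entire columns. We truncate the second moment by a flatness condition, an idea of~\cite{BBSV} that is also used in~\cite{GZclique,LZ}. We impose it on likelihood ratios, where Han's inequality (see~\cite{BLM}) verifies it at once. We can afford to lose a factor $e^{o(n)}$, because concentration recovers it as in Frieze's argument~\cite{Frieze}. Properties of low-energy states are read off a planted model, as in~\cite{ACO}.

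The main new step is the bound on increments. A switching argument shows that the expected number of clusters within energy $g$ of the optimum is at most about $e^{bg}$, for an explicit $b$. A cavity computation then compares the overlaps $\ell$ and $\ell+W$ one cluster at a time. This avoids having to locate $\phi(\ell)$ to within $O(\ln k)$.

\begin{thebibliography}{99}
\bibitem{ACO} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{FOCS}, 2008.
\bibitem{survey} M. Aldridge, O. Johnson and J. Scarlett. Group testing: an information theory perspective. \emph{Found. Trends Commun. Inf. Theory} 15, 2019.
\bibitem{BBSV} P. Balister, B. Bollob\'as, J. Sahasrabudhe and A. Veremyev. Dense subgraphs in random graphs. \emph{Discrete Appl. Math.} 260, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
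\bibitem{CGHWZ} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein and I. Zadik. Statistical and computational phase transitions in group testing. \emph{COLT}, 2022.
\bibitem{Dorfman} R. Dorfman. The detection of defective members of large populations. \emph{Ann. Math. Statist.} 14, 1943.
\bibitem{Frieze} A. Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81, 1990.
\bibitem{GZreg} D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50, 2022.
\bibitem{GZclique} D. Gamarnik and I. Zadik. The landscape of the planted clique problem: dense subgraphs and the overlap gap property. arXiv:1904.07174.
\bibitem{IZ} F. Iliopoulos and I. Zadik. Group testing and local search: is there a computational-statistical gap? \emph{COLT}, 2021. arXiv:2011.05258.
\bibitem{LZ} M. Lovig and I. Zadik. On the MCMC performance in Bernoulli group testing and the random max set-cover problem. arXiv:2410.09231.
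\bibitem{SC16} J. Scarlett and V. Cevher. Phase transitions in group testing. \emph{SODA}, 2016.
\bibitem{SC18} J. Scarlett and V. Cevher. Near-optimal noisy group testing via separate decoding of items. \emph{IEEE J. Sel. Top. Signal Process.} 12, 2018.
\end{thebibliography}

\appendix

\section{Organization of the appendices}

Appendix~\ref{formal} contains the formal statements, and Appendix~\ref{tools} the probabilistic tools. Appendix~\ref{ogpproofs} proves Proposition~\ref{prop:shape} and Theorem~\ref{thm:limit}, and proves Theorem~\ref{thm:OGP} given Theorem~\ref{thm:incr}. The latter is proved in Appendix~\ref{incrproof}. Appendix~\ref{localproof} proves Theorem~\ref{thm:local}.

\section{Formal statement of results}\label{formal}

\subsection{The model}

Let $p,k\to\infty$ with $k=o(p)$, and put $L=\ln(p/k)$. The defective set $\sigma^*$ has size $k$. Each item joins each test independently with probability $q=(\nu+o(1))/k$. The number of tests is
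\[
n=\Big\lfloor R^{-1}\log_2\tbinom pk\Big\rfloor=(c+o(1))kL,\qquad c=\frac1{R\ln2}.
\]
Here $\nu>0$ and $R$ are constants. The choice $(1-q)^k=1/2$ corresponds to $\nu=\ln 2$. With $h_2$ the binary entropy in bits, we assume throughout that
\[
R_0:=\frac{\nu e^{-\nu}}{\ln2}<R<h_2(e^{-\nu})=:R_1 .
\]
For $\nu=\ln2$ this is the range $1/2<R<1$ of~\cite{IZ}. Below $R_0$ the negative tests alone give approximate recovery, and $R_1$ is the entropy of a test outcome. Set
\[
a=1-c\nu e^{-\nu}=1-R_0/R\in(0,1).
\]
An event holds \emph{a.a.s.} if its probability tends to one as $p\to\infty$.

Let $\mathrm{PD}$ be the set of items that are in no negative test. For a set of items $\sigma$, let $\partial\sigma$ be the set of tests that meet $\sigma$. The \emph{energy} $H(\sigma)$ is the number of positive tests outside $\partial\sigma$; we call these \emph{unexplained}. A \emph{state} is a $k$-subset of $\mathrm{PD}$, and its \emph{overlap} is $|\sigma\cap\sigma^*|$. Let $\phi(\ell)$ be the least energy of a state of overlap $\ell$.

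The distance between states $\sigma,\tau$ is $|\tau\setminus\sigma|$, and \emph{neighbors} are states at distance one. A \emph{local $\beta$-chain} is a Markov chain on states that moves only between neighbors and is reversible for $\pi_\beta\propto e^{-\beta H}$. The \emph{Glauber dynamics} of~\cite{IZ} is an example. It proposes a uniformly random neighbor $\tau$ of the current state $\sigma$, and accepts with probability $1/(1+e^{\beta(H(\tau)-H(\sigma))})$.

\subsection{The Overlap Gap Property}

\begin{definition}
Let $\zeta\ge0$ and $W\ge1$ be integers with $\zeta+W<k$, and let $h\ge0$. The \emph{$(\zeta,W,h)$-OGP} holds if there is a number $E$ such that some state of overlap at most $\zeta$ has energy at most $E$, while all states with overlap in $\{\zeta+1,\dots,\zeta+W\}$ have energy greater than $E+h$.
\end{definition}

Since $H(\sigma^*)=0$, the states of energy at most $E$ then form two non-empty groups separated by a gap of width $W$, as in~\cite{IZ}. The weakest form of the property is $h=0$.

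Let $\alpha(y,z)=y\ln\frac yz+(1-y)\ln\frac{1-y}{1-z}$. For $x\in[0,1]$ put
\[
u(x)=c(e^{-\nu x}-e^{-\nu}),\qquad z(x)=e^{-\nu(1-x)}.
\]
For $x<1$ define $y(x)\in(0,z(x))$ and the \emph{limiting curve} $F$ by
\begin{equation}\label{eq:F}
u(x)\,\alpha(y(x),z(x))=(1-x)a,\qquad F(x)=u(x)y(x),
\end{equation}
and let $F(1)=0$. Finally define $y_*\in(0,e^{-\nu})$ and $\Rogp$ by
\begin{equation}\label{eq:ystar}
\ln\frac{1-y_*}{1-e^{-\nu}}+y_*-e^{-\nu}=\frac{1-e^{-\nu}}{\nu}\,\alpha(y_*,e^{-\nu}),
\qquad
\Rogp=\frac{\nu}{\ln2}\Big(y_*+\ln\frac{1-y_*}{1-e^{-\nu}}\Big).
\end{equation}
For $\nu=\ln2$ these evaluate to $y_*\approx0.1641$ and $\Rogp\approx0.6780$.

\begin{proposition}\label{prop:shape}
The numbers $y(x)$ and $y_*$ exist and are unique, $F$ is smooth on $[0,1)$, and $R_0<\Rogp<R_1$. If $R<\Rogp$ then $F'<0$ on $[0,1)$. If $R>\Rogp$ then $F'(0)>0$.
\end{proposition}

\begin{theorem}\label{thm:limit}
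We have $\max_{0\le\ell\le k}\big|\phi(\ell)/(kL)-F(\ell/k)\big|\to0$ in probability.
\end{theorem}

For $\nu=\ln2$ and $\ell=0$, the best $k$ non-defective items thus miss a fraction $h_2^{-1}(2-2R)$ of the positive tests. This is the max-set cover formula of~\cite{LZ}, now for every $k=o(p)$.

\begin{theorem}\label{thm:incr}
Fix $\kappa,\epsilon,\eta\in(0,1)$ and let $k\le p^{1-\kappa}$. There is a constant integer $W\ge1$ such that a.a.s.
\[
\phi(\ell+W)-\phi(\ell)\le\big(F'(\ell/k)+\eta\big)WL\qquad\text{for all }0\le\ell\le(1-\epsilon)k .
\]
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:OGP}
\leavevmode
\begin{enumerate}[(a)]
\item Let $R<\Rogp$, fix $\kappa,\epsilon\in(0,1)$, and let $k\le p^{1-\kappa}$. There is a constant $W_0$ such that a.a.s. the $(\zeta,W,h)$-OGP fails for all $\zeta\le(1-\epsilon)k$, $W\ge W_0$ and $h\ge0$.
\item Let $R>\Rogp$. Then a.a.s. the $(\zeta,W,h)$-OGP holds for some $\zeta,W=\Theta(k)$ and $h=\Theta(n)$. Moreover, there are $x_0\in(0,1/2)$ and $\eta>0$ such that the following holds a.a.s., for any sequence $\beta=\beta_p\ge0$. Every local $\beta$-chain has a starting state from which, with probability $1-o(1)$, the overlap stays below $x_0k$ for $e^{\eta kL}$ steps.
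\end{enumerate}
\end{theorem}

\subsection{Bad local minima}

For $\lambda\ge0$, $v>0$ and integers $d\ge1$, let
\[
M_d=1+ve^{-v}(e^\lambda-1)-e^{-v}(1-e^{-\lambda d}),\qquad
\Psi(\lambda,v)=-\sum_{d\ge1}\frac{v^{d-1}}{d!}\ln M_d .
\]
Define $\Rloc=\frac12\big(1+\max_{\lambda\ge0}\Psi(\lambda,\ln2)\big)\approx0.5335$.

\begin{theorem}\label{thm:local}
Let $\nu=\ln2$.
\begin{enumerate}[(a)]
\item Let $R<\Rloc$ and $\epsilon\in(0,1)$. There is $\eta>0$ such that a.a.s. every state of overlap at most $(1-\epsilon)k$ has a neighbor whose energy is lower by at least $\eta L$. If also $k\le p^{1-\kappa}$ for a fixed $\kappa>0$, and $\beta\ge 3/(\eta\kappa)$ is a constant, then from every start Glauber dynamics reaches overlap greater than $(1-\epsilon)k$ within $p^4$ steps, with probability $1-o(1)$.
\item Let $R>\Rloc$. There is $\eta>0$ such that, for every small enough constant $r>0$, a.a.s. some state $S$ of overlap $0$ satisfies
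\[
H(\tau)\ge H(S)+\eta rkL\quad\text{for all states $\tau$ at distance $\lfloor rk\rfloor$ from $S$}.
\]
Hence $H$ has a local minimum of overlap less than $rk$. For $\beta\ge3/\eta$, every local $\beta$-chain started at $S$ has overlap less than $rk$ for $e^{rkL}$ steps, with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\section{Probabilistic tools}\label{tools}

We often use the bounded differences inequality~\cite{BLM} in the following form. Suppose that the tests are independent, and that changing one test changes $f$ by $O(1)$. Then
\begin{equation}\label{eq:conc}
\Pr\big[|f-\ex f|\ge\delta kL\big]\le 2e^{-\Omega(\delta^2kL)}.
\end{equation}
Since $L\to\infty$, taking $\delta=L^{-1/4}$ shows that any $e^{O(k)}$ such functions are a.a.s. all within $o(kL)$ of their means. Also, if $f\ge f_0$ with probability at least $e^{-o(kL)}$, then $\ex f\ge f_0-o(kL)$. Hence $f\ge f_0-o(kL)$ with probability $1-e^{-\omega(k)}$. We call this last deduction \emph{boosting}.

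\begin{lemma}\label{lem:sparse}
Let $C_0=2+2c\nu$. For every $\theta>0$ and every small enough constant $\gamma>0$, a.a.s. all sets $\Delta$ of at most $\gamma k$ items satisfy
\[
\sum_{i\in\Delta}|\partial i|\le C_0\gamma kL,\qquad \sum_{i\in\Delta}|\partial i\cap\partial(\Delta\setminus\{i\})|\le\theta\gamma kL .
\]
\end{lemma}

\begin{proof}
It suffices to treat the $e^{(\gamma+o(1))kL}$ sets of size $\lfloor\gamma k\rfloor$. Let $\xi$ be the number of items of $\Delta$ in a test. That test contributes $\xi$ to the first sum and $\xi\one\{\xi\ge2\}$ to the second. We have $\ex e^\xi\le e^{2\nu\gamma}$ and
\[
\ex e^{(3/\theta)\xi\one\{\xi\ge2\}}\le1+\sum_{j\ge2}\frac{(2\nu\gamma e^{3/\theta})^j}{j!}=1+O_\theta(\gamma^2).
\]
By Markov's inequality, for small $\gamma$ each bound fails for a given $\Delta$ with probability at most $e^{-(2\gamma-o(1))kL}$.
\end{proof}

Let $d_t$ be the number of defective items in test $t$. For $D\subseteq\sigma^*$, let $U_D$ be the set of positive tests outside $\partial D$, and let $U_{D,d}=\{t\in U_D:d_t=d\}$. Let $N=|\mathrm{PD}\setminus\sigma^*|$.

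\begin{lemma}\label{lem:cond}
A.a.s. $N=ke^{(a+o(1))L}$ and, uniformly over $D\subseteq\sigma^*$ with $x=|D|/k$ and for each fixed $d\ge1$,
\[
|U_D|=(u(x)+o(1))kL,\qquad |U_{D,d}|=\Big(ce^{-\nu}\frac{(\nu(1-x))^d}{d!}+o(1)\Big)kL .
\]
\end{lemma}

\begin{proof}
The displayed values are the means, so~\eqref{eq:conc} applies to all $2^k$ sets $D$. Given the columns of the defective items, $N$ is binomial with mean $(p-k)(1-q)^{n-|U_\emptyset|}=ke^{(a+o(1))L}\to\infty$.
\end{proof}

From now on we condition on $\sigma^*$, on its columns and on $\mathrm{PD}$, and we assume the estimates of Lemma~\ref{lem:cond}. What remains random is the incidence matrix $X$ whose rows are the positive tests and whose columns are the items of $\mathrm{PD}\setminus\sigma^*$. Its entries are independent $\mathrm{Bernoulli}(q)$ variables, and we write $\QQ$ for its law. Lemma~\ref{lem:sparse} will only be used as an a.a.s. event of the original probability space. Error terms are uniform in the overlaps and sets under consideration. In particular,
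\begin{equation}\label{eq:count}
\binom Nm=e^{amL+o(kL)}\qquad(0\le m\le k).
\end{equation}

For $S\subseteq\mathrm{PD}\setminus\sigma^*$, let $\xi_t(S)$ be the number of items of $S$ in test $t$. A \emph{tilt} is a family of functions $g_t$, indexed by the positive tests and bounded by a constant. It defines a \emph{planted law} $\PP_S$, whose density with respect to $\QQ$ is $\Lambda_S\propto\exp\sum_tg_t(\xi_t(S))$. Under $\PP_S$ the rows are still independent. The columns outside $S$ keep their law and are independent of those in $S$.

\begin{lemma}\label{lem:plant}
Fix a tilt and $1\le m\le k$, and let $S$ range over the $m$-subsets of $\mathrm{PD}\setminus\sigma^*$. Suppose that $\mathrm{KL}(\PP_S\|\QQ)\le amL+o(kL)$, and let $E_S$ be events with $\min_S\PP_S[E_S]\to1$. Then
\[
\QQ\Big[\tbinom Nm^{-1}\sum_S\Lambda_S\one_{E_S}\ge\tfrac12\Big]\ge e^{-o(kL)} .
\]
\end{lemma}

\begin{proof}
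For $T\subseteq S$, let $\Lambda_T$ be the conditional $\QQ$-expectation of $\Lambda_S$ given the columns in $T$. It is the same for all $S\supseteq T$, and $\ln\Lambda_T$ is a sum of bounded terms, one for each test. Its $\PP_S$-mean $K_{|T|}$ is the divergence between the two laws of the columns in $T$.

By the chain rule, $K_{j+1}-K_j$ is the conditional divergence of one column given $j$ others. The columns in $S$ are exchangeable under $\PP_S$ and independent under $\QQ$, so by convexity of divergence this is non-decreasing in $j$. This gives Han's inequality $K_j\le\frac jmK_m$, and so $K_j\le ajL+o(kL)$.

Let $A_S$ be the event that $\ln\Lambda_T\le K_{|T|}+kL^{3/4}$ for all $T\subseteq S$. By~\eqref{eq:conc}, $\PP_S[A_S]\to1$. Hence $Y=\binom Nm^{-1}\sum_S\Lambda_S\one_{E_S\cap A_S}$ has $\ex_\QQ Y\to1$. If $|S\cap S'|=j$, then conditioning on the columns in $S$ gives
\[
\ex_\QQ[\Lambda_S\one_{A_S}\Lambda_{S'}]=\ex_\QQ[\Lambda_S\one_{A_S}\Lambda_{S\cap S'}]\le e^{ajL+o(kL)}.
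\]
The fraction of pairs with $|S\cap S'|=j$ is at most $\binom mj(m/N)^j\le e^{-ajL+o(kL)}$. So $\ex_\QQ Y^2\le e^{o(kL)}$, and the Paley--Zygmund inequality finishes the proof.
\end{proof}

\section{Proofs related to the Overlap Gap Property}\label{ogpproofs}

We suppress the argument $x$ and write
\[
\mu=1-x,\qquad b=\ln\frac{z(1-y)}{y(1-z)}>0,\qquad s=1-e^{-b}=\frac{z-y}{z(1-y)},\qquad Z=1-sz=\frac{1-z}{1-y}.
\]
Since $\alpha(y,z)=-by-\ln Z$, equation~\eqref{eq:F} is equivalent to
\begin{equation}\label{eq:dual}
\mu a+u\ln Z=-bF .
\end{equation}
For $0<s\le1$ we also use the function
\begin{equation}\label{eq:chi}
\chi_s(v)=-(e^v-s)\ln(1-se^{-v})=s-\sum_{j\ge1}\frac{s^{j+1}e^{-jv}}{j(j+1)}\qquad(v\ge0).
\end{equation}
The series shows that $\chi_s''(v)\le-s^2e^{-v}/2$ and that $\chi_1(0)=0$.

\subsection{Proof of Proposition~\ref{prop:shape}}

Put $v=\nu\mu$, so that $z=e^{-v}$, and put $A=a/(1-a)=R/R_0-1$. Then~\eqref{eq:F} reads
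\begin{equation}\label{eq:v}
(e^v-1)\,\alpha(y,z)=Av .
\end{equation}
As $y$ goes from $0$ to $z$, the left side decreases from $\chi_1(v)$ to $0$. The condition $R<R_1$ says that $\chi_1(\nu)>A\nu$. By concavity, $\chi_1(v)>Av$ on $(0,\nu]$. So $y$ exists and is unique. It is smooth because $\partial_y\alpha=-b\ne0$.

Let a dot denote $d/dv$. Differentiating~\eqref{eq:v} gives
\begin{equation}\label{eq:ydot}
b(e^v-1)\dot y=\frac{\alpha(y,z)-(z-y)}z-A .
\end{equation}
Define
\[
G=\frac{\ln(1/Z)-(z-y)}z=\frac1z\int_y^z\frac t{1-t}\,dt .
\]
From $F=ce^{-\nu}(e^v-1)y$ and~\eqref{eq:ydot} we obtain
\begin{equation}\label{eq:slope}
-bF'(x)=(1-a)(G-A)=|u'|\ln(1/Z)-\nu F(e^b-1)-a ,
\end{equation}
where $|u'|=c\nu e^{-\nu x}=(1-a)/z$.

We claim that $G$ is strictly increasing in $x$. By~\eqref{eq:v}, $\alpha(y,z)/z=Av/(1-z)>A$. So~\eqref{eq:ydot} gives $-\dot y<\frac{z-y}{b(1-z)}$. The integral formula gives $G\le\frac{z-y}{1-z}$. Therefore
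\[
\dot G=G-\frac z{1-z}-\frac{y\,\dot y}{z(1-y)}<\frac y{1-z}\Big(\frac sb-1\Big)<0,
\]
since $s=1-e^{-b}<b$. This proves the claim. By~\eqref{eq:slope}, $F'(0)<0$ now implies $F'<0$ on $[0,1)$.

It remains to find the sign of $F'(0)$. Let $z=e^{-\nu}$. By~\eqref{eq:v}, at $x=0$ we have $z(G-A)=\Theta(y(0))$, where
\[
\Theta(y)=\ln\frac{1-y}{1-z}-(z-y)-\frac{1-z}\nu\alpha(y,z).
\]
This function is strictly concave, with $\Theta(z)=0$ and $\Theta'(z)<0$. Also $\Theta(0)=z(\chi_1'(\nu)-\chi_1(\nu)/\nu)<0$, by strict concavity of $\chi_1$. Hence $\Theta$ has a unique root $y_*$ in $(0,z)$. It is negative before that root and positive after it.

As $R$ increases from $R_0$ to $R_1$, $y(0)$ decreases strictly from $z$ to $0$. When it passes $y_*$ we have $A=G$, that is, $R=R_0(1+G)=\Rogp$. The sign of $F'(0)$ follows from~\eqref{eq:slope}. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

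Fix $\epsilon>0$ and let $x=\ell/k\le1-\epsilon$. On this range $b$ and $F$ are bounded away from $0$ and $\infty$. Write a state of overlap $\ell$ as $\sigma=D\cup S$, where $D=\sigma\cap\sigma^*$ and $|S|=\mu k$. Let $\PP_\sigma$ be the law with density proportional to $e^{-bH(\sigma)}$. For fixed $D$ it is a planted law.

The energy $H(\sigma)$ is binomial with $|U_D|$ trials. Its success probability is $z+o(1)$ under $\QQ$, and $ze^{-b}/Z+o(1)=y+o(1)$ under $\PP_\sigma$. In particular $\ex_\QQ e^{-bH(\sigma)}=e^{(u\ln Z+o(1))kL}$. By~\eqref{eq:count} there are $e^{(\mu a+o(1))kL}$ states of overlap $\ell$. Changing measure and using~\eqref{eq:dual}, for every real $\delta$ and all events $E_\sigma$ we get
\begin{equation}\label{eq:transfer}
\sum_{\sigma:\,|\sigma\cap\sigma^*|=\ell}\QQ\big[H(\sigma)\le(F+\delta)kL,\ E_\sigma\big]\le e^{(b\delta+o(1))kL}\max_\sigma\PP_\sigma[E_\sigma].
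\end{equation}
Taking $\delta<0$ and a union bound over $\ell$ gives $\phi(\ell)\ge(F-o(1))kL$.

For the upper bound, fix $D$. By~\eqref{eq:F},
\[
\mathrm{KL}(\PP_\sigma\|\QQ)=(u\,\alpha(y,z)+o(1))kL=(\mu a+o(1))kL .
\]
Moreover $H(\sigma)\le(F+o(1))kL$ with $\PP_\sigma$-probability $1-o(1)$. By Lemma~\ref{lem:plant}, $\phi(\ell)\le(F+o(1))kL$ with $\QQ$-probability at least $e^{-o(kL)}$. Changing one row changes $\phi(\ell)$ by at most one. So boosting, applied to $-\phi(\ell)$, gives the bound a.a.s. for all $\ell\le(1-\epsilon)k$.

For $x>1-\epsilon$, both $F$ and $\phi(\ell)/(kL)$ lie in $[0,u(1-\epsilon)+o(1)]$. Let $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:OGP}}

\emph{Part (a).} By Proposition~\ref{prop:shape}, $F'\le-2\eta$ on $[0,1-\epsilon]$ for some $\eta\in(0,1)$. Theorem~\ref{thm:incr} gives a constant $W_0$ such that a.a.s. $\phi(\ell+W_0)<\phi(\ell)$ for all $\ell\le(1-\epsilon)k$. Suppose that $\phi(\ell)\le E$ for some $\ell\le\zeta$. The first of $\ell+W_0,\ell+2W_0,\dots$ that exceeds $\zeta$ is at most $\zeta+W_0$, and $\phi<E$ there. So there is no gap of width $W_0$ or more.

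\emph{Part (b).} Here $F'(0)>0$, so $F$ exceeds $F(0)$ by a positive constant on some closed interval inside $(0,1)$. Theorem~\ref{thm:limit} then gives the OGP with $E=\phi(0)$.

Let $\mathcal Z_\beta(\ell)$ be the sum of $e^{-\beta H}$ over the states of overlap $\ell$. Put $b_0=b(0)$ and $s_\beta=1-e^{-\beta}$. For $\beta\le b_0$ we have $\ex\mathcal Z_\beta(\ell)=e^{(f_\beta(\ell/k)+o(1))kL}$, where $f_\beta=\mu a+u\ln(1-s_\beta z)$. Its derivative is
\[
f_\beta'(x)=-a+(1-a)\Big[-\frac{\ln(1-s_\beta z)}z-\frac{(1-z)s_\beta}{1-s_\beta z}\Big].
\]
The derivative of the bracket in $s_\beta$ is $z(1-s_\beta)/(1-s_\beta z)^2\ge0$, so $f'_\beta\le f'_{b_0}$. By~\eqref{eq:slope}, $f_{b_0}'(0)=-b_0F'(0)<0$. Hence there are $x_0\in(0,1/2)$ and $\eta>0$ with $f_\beta(x_0)\le f_\beta(0)-3\eta$ for all $\beta\le b_0$.

Let $\ell_0=\lfloor x_0k\rfloor$. We claim that a.a.s.
\begin{equation}\label{eq:bottleneck}
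\mathcal Z_\beta(\ell_0)\le e^{-2\eta kL}\mathcal Z_\beta(0).
\end{equation}
First let $\beta\le b_0$. Markov's inequality gives $\mathcal Z_\beta(\ell_0)\le e^{(f_\beta(x_0)+o(1))kL}$. With $m=k$, the tilt $-\beta\one\{\xi=0\}$ has no larger divergence than at $\beta=b_0$. So Lemma~\ref{lem:plant} gives $\mathcal Z_\beta(0)\ge\frac12\ex\mathcal Z_\beta(0)$ with probability $e^{-o(kL)}$. Boosting $\ln\mathcal Z_\beta(0)$ proves~\eqref{eq:bottleneck}.

For $\beta>b_0$, use instead $\mathcal Z_\beta(\ell_0)\le\mathcal Z_{b_0}(\ell_0)^{\beta/b_0}$ and $\mathcal Z_\beta(0)\ge e^{-\beta\phi(0)}$. Since $f_{b_0}(0)=-b_0F(0)$ by~\eqref{eq:dual}, Theorem~\ref{thm:limit} bounds the ratio by $e^{-(\beta/b_0)(3\eta-o(1))kL}$. This proves the claim.

Start the chain from $\pi_\beta$ conditioned on overlap $0$. By stationarity of $\pi_\beta$, at any given time the overlap equals $\ell_0$ with probability at most $\mathcal Z_\beta(\ell_0)/\mathcal Z_\beta(0)$. The overlap changes by at most one in each step. A union bound over $e^{\eta kL}$ steps, and averaging over the starting state, finish the proof. \qed

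\section{Proof of Theorem~\ref{thm:incr}}\label{incrproof}

In this appendix all overlaps are at most $(1-\epsilon/2)k$. The constants $c_1,C_1,C_2,C_3,K,K'$, and those implicit in $O(\delta)$ and $O(\theta)$, depend only on $\nu,R,\epsilon$.

\subsection{Low-energy states are regular}

Let $\sigma=D\cup S$ have overlap $\ell=xk$. An entry $(t,i)$ of $X$ is \emph{critical} for $\sigma$ if $i\in S$ is the only item of $\sigma$ in test $t$. We call $\sigma$ \emph{$\delta$-regular} if the following hold.
\begin{enumerate}[(R1)]
\item $|H(\sigma)-FkL|\le\delta kL$, and $\sigma$ has at most $(\nu\mu Fe^b+\delta)kL$ critical entries.
\item $|\partial T|\le C_1|T|L+\delta kL$ for all $T\subseteq S$.
\item Every state $\tau$ of overlap $\ell$ satisfies
\[
\frac{H(\tau)}{kL}\ge F+c_1\frac{|\tau\setminus\sigma|}k\cdot\frac{|\tau\cap S|}k-\delta .
\]
\end{enumerate}
Condition (R3) says that any other low-energy state is either close to $\sigma$ or almost disjoint from $S$.

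\begin{lemma}\label{lem:regular}
The constants $c_1,C_1>0$ can be chosen so that the following holds. For each $\delta>0$ there is $\delta_1\in(0,\delta)$ such that, for large $p$, the expected number of states of overlap $\ell$ that have energy at most $(F+\delta_1)kL$ and are not $\delta$-regular is at most $e^{-\delta_1kL}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:transfer}, it suffices to show that $\sigma$ fails to be $\delta$-regular with $\PP_\sigma$-probability $e^{-\Omega(kL)}$. Under $\PP_\sigma$, a test of $U_D$ contains exactly one item of $S$ with probability $\nu\mu z/Z+o(1)=\nu\mu ye^b+o(1)$. Any positive test meets $T$ with probability at most $e^bq|T|$. So (R1) and (R2) follow from~\eqref{eq:conc} and a union bound over $T$.

For (R3), write $\tau=D'\cup T\cup S'$ with $D'=\tau\cap\sigma^*$ and $T=\tau\cap S$. Let $|S'|=rk$ and $|D'\setminus D|=r'k$. Then $|T|=(\mu-r)k$ and $|\tau\setminus\sigma|=(r+r')k$. Put $Z_r=1-se^{-\nu r}\in[e^{-b},Z]$.

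Up to $o(1)$, a positive test avoids $T$ with probability $ze^{\nu r}Z_r/Z$ if it lies in $U_D$, and with probability $ze^{\nu r}$ otherwise. By Lemma~\ref{lem:cond},
\[
|U_{D'}\setminus U_D|=|U_{D'}|-|U_{D\cup D'}|\ge((1-a)r'-o(1))kL .
\]
Fix a small $\delta'>0$. By~\eqref{eq:conc}, with probability $1-e^{-\Omega(kL)}$ all of the at most $4^k$ pairs $(D',T)$ satisfy
\begin{equation}\label{eq:R3a}
\frac{H(D'\cup T)}{kL}\ge ze^{\nu r}\Big[u\frac{Z_r}Z+(1-a)r'\Big(1-\frac{Z_r}Z\Big)\Big]-\delta' .
\end{equation}
Given the columns in $S$, the mean of $e^{-bH(\tau)}$ is $(Z_r+o(1))^{H(D'\cup T)}$. By Markov's inequality and~\eqref{eq:count}, with probability $1-e^{-\Omega(kL)}$ all $\tau$ satisfy
\begin{equation}\label{eq:R3b}
bH(\tau)\ge H(D'\cup T)\ln(1/Z_r)-(ar+\delta')kL .
\end{equation}
Now $1-Z_r/Z\ge s\nu e^{-\nu}(\mu-r)$ and $\ln(1/Z_r)\ge\ln(1/Z)$. So~\eqref{eq:R3a} and~\eqref{eq:R3b} give
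\begin{equation}\label{eq:psi}
\frac{bH(\tau)}{kL}\ge\psi(r)+\Omega\big(r'(\mu-r)\big)-O(\delta'),\qquad\text{where }\ \psi(r)=\frac{uz}Z\chi_s(\nu r)-ar .
\end{equation}
We have $\psi(0)=bF$ directly, and $\psi(\mu)=bF$ by~\eqref{eq:dual}. By~\eqref{eq:chi}, $\psi''$ is at most a negative constant. Hence $\psi(r)\ge bF+\Omega(r(\mu-r))$, which gives (R3) when $\delta'$ is small.
\end{proof}

\subsection{Counting clusters near the optimum}

To break ties, fix distinct numbers $\iota(\sigma)\in[0,1)$ and let $\tilde H=H+\iota$. Let $\mathcal F$ be a non-empty family of states of overlap $\ell$ that does not depend on $X$. A state $\sigma\in\mathcal F$ is a \emph{leader} of $\mathcal F$ if it minimizes $\tilde H$ among the states of $\mathcal F$ within distance $\epsilon k/4$ of it. Its \emph{excess} is $\tilde H(\sigma)-\min_{\mathcal F}\tilde H$.

\begin{lemma}\label{lem:leaders}
For each $\theta>0$ there is $\delta_1>0$ such that the following holds for large $p$, all $\mathcal F$ and all integers $g\ge0$. The expected number $\mathcal N_g$ of leaders with energy at most $(F+\delta_1)kL$ and excess at most $g$ satisfies $\mathcal N_g\le e^{(b+\theta)g}$.
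\end{lemma}

\begin{proof}
Let $\delta$ be small and take $\delta_1$ from Lemma~\ref{lem:regular}. Clearly $\mathcal N_0\le1$. For $g\ge1$, consider the triples $(X,\sigma,e)$ in which $\sigma=D\cup S$ is $\delta$-regular and counted by $\mathcal N_g$, and $e=(t,i)$ with $i\in S$ and $t$ unexplained by $\sigma$. Let $X'$ be $X$ with the entry $e$ changed from $0$ to $1$. Give the triple the weight $\QQ[X']=\frac q{1-q}\QQ[X]$. Each pair $(X,\sigma)$ allows $\mu kH(\sigma)$ choices of $e$. So the total weight is at least
\begin{equation}\label{eq:forward}
(\nu\mu F-O(\delta))\,kL\,\big(\mathcal N_g-e^{-\delta_1kL}\big).
\end{equation}

Passing to $X'$ lowers the energy of $\sigma$ by one, and lowers every other energy by zero or one. So in $X'$ the state $\sigma$ is still a leader counted by $\mathcal N_g$, and $e$ is critical for it. The triple is determined by $(X',\sigma,e)$. We bound the number of possible $e$ for a given pair $(X',\sigma)$, in three cases.
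\begin{itemize}
\item If $\sigma$ is not $\delta$-regular in $X'$, there are at most $n$.
\item If $\sigma$ is $\delta$-regular in $X'$ with excess at most $g-1$, there are at most $(\nu\mu Fe^b+\delta)kL$, by (R1).
\item Suppose that $\sigma$ is $\delta$-regular in $X'$ with excess greater than $g-1$. Let $\tau\ne\sigma$ minimize $\tilde H$ over $\mathcal F$ in $X'$. The excess of $\sigma$ fell by less than one, so the minimum fell too. Thus $e$ lowered the energy of $\tau$, and $i\in\tau\cap S$. Since $\sigma$ is a leader, $|\tau\setminus\sigma|>\epsilon k/4$. Since $H(\tau)\le H(\sigma)$, (R1) and (R3) give $|\tau\cap S|=O(\delta)k$. Critical entries lie in distinct tests, so (R2) leaves $O(\delta)kL$ choices of $e$.
\end{itemize}
Summing these bounds with the weights $\QQ[X']$ and comparing with~\eqref{eq:forward}, we get
\[
(\nu\mu F-O(\delta))\,\mathcal N_g\le(\nu\mu Fe^b+\delta)\,\mathcal N_{g-1}+O(\delta)\,\mathcal N_g+O(e^{-\delta_1kL}).
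\]
For small $\delta$ this gives $\mathcal N_g\le e^{b+\theta/2}\mathcal N_{g-1}+o(1)$, uniformly in $g$. The lemma follows by induction.
\end{proof}

\subsection{Comparing two overlaps}

Let $b_{\min}$ be the minimum of $b$ on $[0,1-\epsilon]$, and let $W=\lceil4/(b_{\min}\eta\kappa)\rceil$. We will choose a small constant $\theta$, and then a much smaller constant $\gamma$.

Let $\mathcal G$ be the event that, for all $\ell\le(1-\epsilon)k$, every state attaining $\phi(\ell)$ is $o(1)$-regular, and that the two instances of Lemma~\ref{lem:sparse} used below hold. By Theorem~\ref{thm:limit} and Lemmas~\ref{lem:sparse} and~\ref{lem:regular}, $\mathcal G$ holds a.a.s. if this $o(1)$ tends to zero slowly enough.

Fix $\ell=xk\le(1-\epsilon)k$, and let $\mathcal B$ be the event that $\phi(\ell+W)-\phi(\ell)>(F'+\eta)WL$. We prove that
\begin{equation}\label{eq:goal}
\QQ[\mathcal B\cap\mathcal G]\le e^{-b\eta WL/2}.
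\end{equation}
Since $L\ge\kappa\ln k$, the right side is at most $k^{-2}$. A union bound over $\ell$ then proves the theorem.

The plan is to exchange a set $I$ of $W$ non-defective items of an optimal state for a set $J$ of $W$ defective items. On $\mathcal B$, the columns $I$ and the rows $\partial J$ must then look unusual relative to some leader at overlap $\ell+W$. That leader may depend on $(I,J)$. We therefore measure the columns and rows against a nearby reference state, which can be computed from the leader but turns out not to depend on $(I,J)$.

\paragraph{Step 1: reference states and the events $E_{I,J}$.}
Let $\Gamma$ contain each item of $\mathrm{PD}$ independently with probability $\gamma$, independently of $X$. Put $\Gamma^*=\Gamma\cap\sigma^*$ and
\[
H^\circ(\tau)=H\big((\tau\setminus\Gamma)\cup\Gamma^*\big).
\]
This function does not depend on the entries of $X$ in the columns $\Gamma$ or the rows $\partial\Gamma^*$. For a state $\sigma''$ of overlap $\ell+W$, its \emph{reference state} $\rho(\sigma'')$ minimizes $H^\circ+\iota$ among the states of overlap $\ell$ within distance $\epsilon k/4$ of $\sigma''$.

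Let $I\subseteq\mathrm{PD}\setminus\sigma^*$ and $J\subseteq\sigma^*$ have size $W$. Let $\mathcal F_{I,J}$ be the family of states of overlap $\ell+W$ that contain $J$ and avoid $I$. For a state $\rho$ of overlap $\ell$ we use the following notation.
\begin{itemize}
\item $V^\circ$ is the set of tests counted by $H^\circ(\rho)$, and $Y_I=|V^\circ\cap\partial I|$.
\item $V_J$ is the set of tests in $\partial J$ that contain no defective item of $\rho\setminus\Gamma$, and $Y_J=|V_J\setminus\partial(\rho\setminus\Gamma)|$.
\end{itemize}
Let $E_{I,J}$ be the following event, where $\delta_1$ comes from Lemma~\ref{lem:leaders} and $K'$ is fixed in Step 4. We have $I\cup J\subseteq\Gamma$, and for some integer $0\le g\le K'WL$ the family $\mathcal F_{I,J}$ has a leader $\sigma''$ counted by $\mathcal N_g$ whose reference state satisfies
\begin{equation}\label{eq:E}
|V^\circ|\le(F+\theta)kL,\qquad |V_J|\ge(|u'|-2\theta)WL,\qquad Y_I-Y_J\ge g+(F'+\eta-3\theta)WL .
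\end{equation}

\paragraph{Step 2: each $E_{I,J}$ is unlikely.}
Condition on $\Gamma\supseteq I\cup J$ and on all entries of $X$ that lie neither in the columns $I$ nor in the rows $\partial J$. This determines the energies on $\mathcal F_{I,J}$ and the function $H^\circ$. So it determines the leaders, their excesses, their reference states, and the sets $V^\circ$ and $V_J$.

For each leader the sets $V^\circ$ and $V_J$ are disjoint, so $Y_I$ and $Y_J$ are independent binomial variables. The success probability of $Y_I$ is at most $Wq$, and that of $Y_J$ is at least $(1-q)^{\mu k}=z+o(1)$. Under the first two conditions of~\eqref{eq:E}, therefore,
\[
\ex e^{b(Y_I-Y_J)}\le\exp\Big(WL\big[\nu F(e^b-1)+|u'|\ln Z+O(\theta)\big]\Big)=\exp\Big(WL\big[bF'-a+O(\theta)\big]\Big),
\]
where the equality is~\eqref{eq:slope}. By Markov's inequality, the third condition has probability at most $e^{-bg}e^{-(a+b\eta-O(\theta))WL}$.

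The values of $b$ at overlaps $\ell$ and $\ell+W$ differ by $o(1)$, so Lemma~\ref{lem:leaders} gives $\mathcal N_g\le e^{(b+2\theta)g}$. Summing over leaders and over $g\le K'WL$ yields
\begin{equation}\label{eq:EIJ}
\Pr[E_{I,J}]\le e^{-(a+b\eta-O(\theta))WL}.
\end{equation}

\paragraph{Step 3: one reference state for many pairs.}
Fix $X\in\mathcal B\cap\mathcal G$, and a state $\sigma=D\cup S$ attaining $\phi(\ell)$. By (R1) and (R3), every state $\tau$ of overlap $\ell$ within distance $\epsilon k/2$ of $\sigma$ satisfies
\begin{equation}\label{eq:iso}
H(\tau)\ge H(\sigma)+\tfrac12c_1\epsilon\,|\tau\setminus\sigma|\,L-o(kL).
\end{equation}

Call $j\in\sigma^*\setminus D$ \emph{heavy} if $|\partial j\cap U_D|\ge(|u'|-\theta)L$. All but $o(k)$ items of $\sigma^*\setminus D$ are heavy. Indeed, by Lemma~\ref{lem:cond}, any $\delta k$ of these items together meet $(\delta|u'|-O(\delta^2)-o(1))kL$ tests of $U_D$. For small fixed $\delta$ this is impossible if none of them is heavy.

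Consequently, with probability at least $1/2$, the set $\Gamma$ contains at most $3\gamma k$ items of $S\cup\sigma^*$, at least $\epsilon\gamma k/2$ items of $S$, and at least $\epsilon\gamma k/2$ heavy items. Fix such a $\Gamma$.

Let $\rho$ minimize $H^\circ+\iota$ among the states of overlap $\ell$ within distance $\epsilon k/2$ of $\sigma$. By Lemma~\ref{lem:sparse} for sets of size $3\gamma k$,
\[
H(\rho)\le H^\circ(\rho)+|\partial\Gamma^*|\le H^\circ(\sigma)+|\partial\Gamma^*|\le H(\sigma)+|\partial(S\cap\Gamma)|+|\partial\Gamma^*|\le H(\sigma)+3C_0\gamma kL .
\]
For small $\gamma$ this gives $H^\circ(\rho)\le(F+\theta)kL$, the first condition of~\eqref{eq:E}. With~\eqref{eq:iso} it also gives $|\rho\setminus\sigma|\le C_2\gamma k<\epsilon k/8$. Hence
\begin{equation}\label{eq:same}
\rho(\sigma'')=\rho\quad\text{whenever }|\sigma''\setminus\sigma|=o(k),
\end{equation}
because the ball defining $\rho(\sigma'')$ then contains $\rho$ and lies inside the ball defining $\rho$.

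Let $\Delta=(\rho\triangle\sigma)\cup(S\cap\Gamma)\cup\Gamma^*$, so that $|\Delta|\le C_3\gamma k$. Put $K=8C_0C_3/\epsilon$. Call an item of $\Delta$ \emph{clean} if it lies in at most $KL$ tests, of which at most $\theta L$ contain another item of $\Delta$. Apply Lemma~\ref{lem:sparse} to sets of size $C_3\gamma k$, with $\theta\epsilon/(8C_3)$ in place of $\theta$. For small $\gamma$, it shows that at most $\epsilon\gamma k/4$ items of $\Delta$ are not clean.

So there are $\Omega(k^{2W})$ pairs $(I,J)$ in which $I\subseteq S\cap\Gamma$ consists of $W$ clean items and $J\subseteq\Gamma^*\setminus D$ consists of $W$ clean heavy items.

\paragraph{Step 4: $E_{I,J}$ occurs for each of these pairs.}
Let $\sigma'=(\sigma\setminus I)\cup J\in\mathcal F_{I,J}$, so that $H(\sigma')\le H(\sigma)+KWL$. Let $\sigma''$ minimize $\tilde H$ among the states of $\mathcal F_{I,J}$ within distance $\epsilon k/3$ of $\sigma$. Then $H(\sigma'')\le H(\sigma')\le(F+o(1))kL$.

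The state $(\sigma''\setminus J)\cup I$ has overlap $\ell$ and energy at most $H(\sigma)+2KWL$. By~\eqref{eq:iso}, $|\sigma''\setminus\sigma|=o(k)$. So $\sigma''$ is a leader of $\mathcal F_{I,J}$, and by~\eqref{eq:same} its reference state is $\rho$. Let $g$ be its excess, rounded up. Since $X\in\mathcal B$,
\begin{equation}\label{eq:g}
g\le H(\sigma')-\phi(\ell+W)+1\le H(\sigma')-H(\sigma)-(F'+\eta)WL+1 .
\end{equation}
In particular $g\le K'WL$, where $K'=K+1+\max_{[0,1-\epsilon]}|F'|$.

Call a test \emph{simple} if it contains exactly one item of $\Delta$. Each item of $I\cup J$ lies in at most $\theta L$ tests that are not simple. We make three observations.
\begin{itemize}
\item A simple test in $\partial J\cap U_D$ contains no item of $D$ or of $\rho\setminus(\sigma\cup\Gamma)$, so it lies in $V_J$. The items of $J$ are heavy, so $|V_J|\ge(|u'|-2\theta)WL$.
\item A test explained by $\sigma$ but not by $\sigma'$ meets $I$ and avoids $\sigma\setminus I$. If it is simple, it also avoids $\Gamma^*$ and $\rho\setminus\sigma$, so it lies in $V^\circ$. Hence at most $Y_I+\theta WL$ tests are explained by $\sigma$ but not by $\sigma'$.
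\item A simple test counted by $Y_J$ avoids both $\sigma\cap\Delta$ and $\sigma\setminus\Delta\subseteq\rho\setminus\Gamma$. Hence at least $Y_J-\theta WL$ tests are explained by $\sigma'$ but not by $\sigma$.
\end{itemize}
The first observation is the second condition of~\eqref{eq:E}. The other two give $H(\sigma')-H(\sigma)\le Y_I-Y_J+2\theta WL$. With~\eqref{eq:g} this yields the third condition, so $E_{I,J}$ occurs.

\paragraph{Conclusion.}
There are at most $(Nk)^W$ pairs $(I,J)$ in all. Steps 3 and 4 and~\eqref{eq:EIJ} give
\[
\Omega(k^{2W})\,\QQ[\mathcal B\cap\mathcal G]\le\sum_{I,J}\Pr[E_{I,J}]\le(Nk)^We^{-(a+b\eta-O(\theta))WL}.
\]
Since $N=ke^{(a+o(1))L}$ and $L\to\infty$, this proves~\eqref{eq:goal} when $\theta$ is small. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{localproof}

Here $\nu=\ln2$, so $u(0)=c/2$ and $a/(1-a)=2R-1$. Let $\Psi_*=\max_{\lambda\ge0}\Psi(\lambda,\nu)$. Then $R-\Rloc$ has the sign of $a-(1-a)\Psi_*$.

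\begin{lemma}\label{lem:Psi}
The function $\Psi(\cdot,\nu)$ is strictly concave, and its maximizer $\lambda_*$ lies in $(0,\ln(1/\nu))$. For $\lambda=\lambda_*$ and $0<v\le\nu$, we have $M_d\le1$ for all $d$, and $\Psi(\lambda_*,v)\ge\Psi_*$.
\end{lemma}

\begin{proof}
Each $\ln M_d$ is the logarithmic moment generating function of a non-constant variable, so it is strictly convex in $\lambda$. The $d$-th term of $\partial_\lambda\Psi(\lambda,\nu)$ has the sign of $de^{-\lambda d}-\nu e^\lambda$. This is positive at $\lambda=0$. It is negative at $e^{-\lambda}=\nu$, because $\max_dd\nu^d=3\nu^3<0.9991$. This locates $\lambda_*$.

Now fix $\lambda=\lambda_*$ and let $m_d=1-M_d=e^{-v}(1-e^{-\lambda d}-v(e^\lambda-1))$. Since $v\le e^{-\lambda}$, each $m_d$ is non-negative and decreasing in $v$. With $\varrho(m)=-\ln(1-m)-m=\sum_{j\ge2}m^j/j$ we have
\[
\Psi(\lambda,v)=\frac{1-e^{-v(1-e^{-\lambda})}}v-(1-e^{-v})(e^\lambda-1)+\sum_{d\ge1}\frac{v^{d-1}}{d!}\varrho(m_d).
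\]
The first term decreases in $v$, and the second has derivative at most $-\lambda e^{-v}$. Also $\varrho(m_d)$ decreases in $v$, and $\varrho(m_d)\le e^{-2v}\varrho(1-e^{-\lambda d})\le e^{-2v}\lambda^2d^2/2$. So the derivative of the sum is at most
\[
\frac{\lambda^2e^{-2v}}2\sum_{d\ge2}\frac{d\,v^{d-2}}{(d-2)!}=\frac{\lambda^2(2+v)}2e^{-v}<\lambda e^{-v},
\]
as $\lambda<0.37$ and $v<0.7$. Hence $\Psi(\lambda_*,\cdot)$ decreases on $(0,\nu]$.
\end{proof}

\subsection{Proof of part (a)}

As in~\cite{IZ}, we average over the swaps of a non-defective item for a defective one. The difference is that the defective columns are now fixed. For a state $\sigma=D\cup S$ with $\mu=|S|/k\ge\epsilon$, let
\[
\Sigma(\sigma)=\sum_{t\in U_D}\big(d_t\one\{\xi_t(S)=0\}-\one\{\xi_t(S)=1\}\big).
\]
Take $\lambda=\lambda_*$ and $v=\nu\mu$. Test $t$ contributes a factor $M_{d_t}+o(1)$ to $\ex_\QQ e^{-\lambda\Sigma(\sigma)}$, and $\ln M_d$ is bounded uniformly in $d$. By Lemmas~\ref{lem:cond} and~\ref{lem:Psi},
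\[
\ex_\QQ e^{-\lambda\Sigma(\sigma)}=e^{-(\mu(1-a)\Psi(\lambda,v)+o(1))kL}\le e^{-(\mu(1-a)\Psi_*-o(1))kL}.
\]
There are $e^{(\mu a+o(1))kL}$ states of this overlap, and $a<(1-a)\Psi_*$. So for a small $\eta>0$, a.a.s. $\Sigma(\sigma)\ge\eta kL$ for all $\sigma$ in the set $\mathcal A$ of states of overlap at most $(1-\epsilon)k$.

Now $\Sigma(\sigma)$ equals $\sum_{j\in\sigma^*\setminus D}|\partial j\setminus\partial\sigma|$ minus the number of critical entries of $\sigma$. Also $|\sigma^*\setminus D|=|S|\le k$. So there are $j\in\sigma^*\setminus D$ and $i\in S$ such that $|\partial j\setminus\partial\sigma|$ exceeds the number of critical entries in column $i$ by at least $\eta L$. Swapping $i$ for $j$ gives a neighbor $\sigma^+$ with $H(\sigma^+)\le H(\sigma)-\eta L$.

For Glauber dynamics, $\pi_\beta(\sigma^+)\ge p^3\pi_\beta(\sigma)$, since $L\ge\kappa\ln p$. The move from $\sigma$ to $\sigma^+$ has probability at least $1/(2p^2)$, and each state has at most $p^2$ neighbors. Let $\mathcal E$ be the Dirichlet form of the chain, and let $f$ vanish outside $\mathcal A$. In $L^2(\pi_\beta)$,
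\[
\|f\|^2\le2\sum_{\sigma\in\mathcal A}\pi_\beta(\sigma)\big(f(\sigma)-f(\sigma^+)\big)^2+2\sum_{\sigma\in\mathcal A}\pi_\beta(\sigma)f(\sigma^+)^2\le4p^2\mathcal E(f,f)+\tfrac12\|f\|^2 .
\]
The transition matrix restricted to $\mathcal A$ is self-adjoint with non-negative entries, so its norm is at most $1-1/(8p^2)$. Since $\min\pi_\beta\ge p^{-k}e^{-\beta n}$, from any start the chain stays in $\mathcal A$ for $p^4$ steps with probability at most $(p^ke^{\beta n})^{1/2}e^{-p^2/8}=o(1)$. \qed

\subsection{Proof of part (b)}

\paragraph{A sufficient condition.}
Consider a tilt in which $g_t$ depends on $t$ only through $d_t$, and take $m=k$. Let $y_d$ and $y_d'$ be the limiting $\PP_S$-probabilities that a test with $d_t=d$ has $\xi_t(S)=0$ and $\xi_t(S)=1$, respectively. With $n_d=ce^{-\nu}\nu^d/d!$, put
\[
w=\sum_{d\ge1}n_dy_d,\qquad w_1=\sum_{d\ge1}n_dy_d',\qquad w_*=\sum_{d\ge1}d\,n_dy_d .
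\]
Note that $w_*\ge w>\nu w$. We claim that the required state exists if
\begin{equation}\label{eq:trap}
\mathrm{KL}(\PP_S\|\QQ)\le(a+o(1))kL,\qquad w_1>w_*,\qquad w_1\ln\frac{w_1}{\nu w}-w_1+\nu w>a .
\end{equation}

Let $\lambda'=\ln(w_1/(\nu w))>0$ and $w'=(a+\nu w(e^{\lambda'}-1))/\lambda'$. The last condition in~\eqref{eq:trap} says that $w'<w_1$. With $\PP_S$-probability $1-o(1)$, we have $H(S)=(w+o(1))kL$ and the following hold for all $x\in[0,1]$.
\begin{enumerate}[(i)]
\item Any $xk$ columns of $S$ contain $(xw_1+o(1))kL$ critical entries.
\item Any $xk$ defective items meet at most $(xw_*+o(1))kL$ tests unexplained by $S$.
\item Any $xk$ items of $\mathrm{PD}\setminus(\sigma^*\cup S)$ meet at most $(xw'+o(1))kL$ tests unexplained by $S$.
\end{enumerate}
Statements (i) and (ii) follow from~\eqref{eq:conc}. For the mean in (ii), Lemma~\ref{lem:cond} shows that $xk$ defective items meet $(n_d(1-(1-x)^d)+o(1))kL$ tests with $d_t=d$, and $1-(1-x)^d\le xd$. For (iii), condition on the columns in $S$. The number $Y$ of tests in question satisfies $\ex e^{\lambda'Y}\le e^{(x\nu w(e^{\lambda'}-1)+o(1))kL}$. Markov's inequality and a union bound using~\eqref{eq:count} give (iii).

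For a state $\tau$, let $f(S,\tau)$ be the number of critical entries of $S$ in the columns $S\setminus\tau$, minus $|\partial(\tau\setminus S)\setminus\partial S|$. Let $f(S)$ be its minimum over the states $\tau$ at distance $\lfloor rk\rfloor$ from $S$. Put $3\eta=w_1-\max\{w_*,w'\}$. By (i)--(iii), $f(S)\ge(3\eta r-o(1))kL$ with $\PP_S$-probability $1-o(1)$.

Changing one row changes $\max_Sf(S)$ by at most two. So Lemma~\ref{lem:plant} and boosting show that, a.a.s. under $\QQ$, some $S$ has $f(S)\ge2\eta rkL$. Finally,
\[
H(\tau)-H(S)\ge f(S,\tau)-|\partial(S\setminus\tau)\cap\partial(\tau\setminus S)| .
\]
For small $r$ the last term is at most $\eta rkL$, by Lemma~\ref{lem:sparse} applied to $S\triangle\tau$. This proves the claim. It remains to find a tilt satisfying~\eqref{eq:trap}.

\paragraph{The case $y(0)<1/3$.}
Evaluate all functions at $x=0$ and use the tilt $-b\one\{\xi=0\}$. Its divergence is $(a+o(1))kL$. Here $w=F$, $w_1=\nu Fe^b$ and $w_*=2\nu F$. Since $e^b=(1-y)/y>2$, we have $w_1>w_*$.

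The function $\psi$ in~\eqref{eq:psi} is strictly concave, with $\psi(0)=\psi(1)$. Hence
\[
0<\psi'(0)=\nu F(be^b-e^b+1)-a,
\]
which is the last condition of~\eqref{eq:trap}.

\paragraph{The case $y(0)\ge1/3$.}
Now $a/u(0)\le\alpha(1/3,1/2)<0.0567$. Consider
\[
g_t(\xi)=\lambda\big(\one\{\xi=1\}-d_t\one\{\xi=0\}\big),
\]
which we will truncate at the end. With $v=\nu$, it has $y_d=e^{-\lambda d}/(2M_d)$ and $y_d'=\nu e^\lambda/(2M_d)$. Thus $w_*-w_1=(1-a)\partial_\lambda\Psi$. The limiting divergences of the rows, summed with the weights $n_d$, total $\lambda(w_1-w_*)+(1-a)\Psi$. At $\lambda=\lambda_*$ we therefore have $w_1=w_*$, and this total is $(1-a)\Psi_*<a$.

We check the last condition of~\eqref{eq:trap} at $\lambda_*$. By Lemma~\ref{lem:Psi}, $e^{-\lambda_*}>\nu$ and $M_d\le1$, and $M_d$ decreases in $d$. So $n_dy_d/u(0)$ equals $\nu^{2d}/(2\,d!)$ times a factor that is at least one and increases in $d$. Hence
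\[
\frac w{u(0)}\ge\frac{e^{\nu^2}-1}2>0.308,\qquad B:=\frac{w_1}{\nu w}=\frac{w_*}{\nu w}\ge\frac\nu{1-e^{-\nu^2}}>1.816 .
\]
The left side of that condition is
\[
\nu w(B\ln B-B+1)>0.693\cdot0.308\cdot0.267\,u(0)>0.0569\,u(0)>a .
\]

Now increase $\lambda$ slightly. By strict concavity $w_1>w_*$, and the other two strict inequalities persist. By dominated convergence, all three persist when $d_t$ is replaced in $g_t$ by $\min\{d_t,d_0\}$, for a large constant $d_0$. The resulting tilt is bounded and satisfies~\eqref{eq:trap}.

\paragraph{Consequences.}
A minimizer of $H$ within distance $\lfloor rk\rfloor$ of $S$ cannot lie at distance exactly $\lfloor rk\rfloor$. So it is a local minimum, and its overlap is less than $rk$.

There are at most $e^{(r+o(1))kL}$ states $\tau$ at distance $\lfloor rk\rfloor$ from $S$. Let $\beta\ge3/\eta$. By reversibility, a local $\beta$-chain started at $S$ is at a given such $\tau$, at a given time, with probability at most $\pi_\beta(\tau)/\pi_\beta(S)\le e^{-3rkL}$. A union bound over these states and over $e^{rkL}$ steps completes the proof. \qed

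\end{document}
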